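# The Harm Cost of Unknown Smoothness in Nonparametric Varying Coefficient Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

In personalized dose finding, a learner limits harm by keeping a safety margin. The right margin depends on how smoothly harm varies across patients, which is rarely known. This paper determines the harm caused by not knowing it. We consider continuous doses and i.i.d. contexts from a known atomless distribution on $[0,1]^d$. Mean harm and benefit are $s$-Hölder in the context and analytic in the dose. Harm has a positive slope, low doses are safe, and benefit has a single nondegenerate peak. We make two contributions. (i) We give one $\epsilon_t$-greedy policy, which knows neither $s$ nor any link function, whose benefit regret is $\tilde{\mathcal O}(T^{(s+d)/(2s+d)})$ and whose cumulative excess harm is $\tilde{\mathcal O}(T^{(2s+d)/(4s+d)})$ for every $s>0$. (ii) We prove matching lower bounds for uniform contexts. The first rate is minimax for the sum of the two losses, and every policy that attains it for all $s$ must incur harm at the second rate. When $s$ is known, the same regret is attainable with vanishing harm. The harm cost of adaptation is thus given, up to logarithms, by the minimax rate of nonparametric *testing*.

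## 1 INTRODUCTION

In a contextual multi-armed bandit (MAB), a learner sees a context, selects an arm and observes the outcome. In a dose-finding trial the context describes a patient, the arm is a dose, and there are two outcomes, efficacy and toxicity. The aim is to give each patient the most effective dose whose toxicity is acceptable.

The paper *Maximizing Benefits under Harm Constraints* (MBHC below) describes both outcomes by generalized linear models whose coefficients vary with the context. It studies an $\epsilon_t$-greedy policy for a penalized objective. Its coefficients lie in a known finite-dimensional space, and it lists nonparametric coefficients and safety guarantees as directions for further work.

These two goals conflict. A safety margin must cover the bias of the harm estimate, and the bias depends on the smoothness $s$. A margin designed for rough functions underdoses patients when the truth is smooth. A margin designed for smooth functions overdoses some of them when the truth is rough. We ask: *if a policy must deliver the benefit it could deliver with $s$ known, how little harm can it cause?*

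Under the assumptions of Section 3, the answer is $T^{(2s+d)/(4s+d)}$ up to logarithms. This is polynomially smaller than the regret $T^{(s+d)/(2s+d)}$. For one covariate and Lipschitz coefficients, the regret is $T^{2/3}$ and the harm is $T^{3/5}$. Moreover, even adapting between two smoothness levels forces harm of order at least $\sqrt T$, however close the levels are.

The upper bound is the harder half. An adaptive estimator alone bounds harm only by the estimation error. Estimating its mean squared error does not settle the matter, because that error may be spread over all patients or concentrated on a few. We separate these cases by testing a hierarchy of even moments at every resolution. This gives a one-sided regression estimate whose excess mass decays at the testing rate.

Section 2 discusses earlier work and Section 3 gives the model. Section 4 presents the policy and the results, and Section 5 concludes. Complete proofs are in the Appendix.

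## 2 RELATED WORK

**1) Safety-constrained bandits:** Pacchiano et al. (2025) avoid all violations with high probability in linear models and in classes of bounded eluder dimension. Losalka & Scarlett (2024) do so for a monotone safety variable, given a kernel and a norm bound. These guarantees rest on confidence sets for a known class. Pandit et al. (2026) use regression oracles and obtain regret and violation bounds of the same order in $T$. Table 1 compares the settings.

Table 1: Models and harm guarantees.

| Work | Model | Model complexity | Harm guarantee |
|---|---|---|---|
| MBHC | parametric | known | through a penalty |
| Pacchiano et al.; Losalka & Scarlett | linear, eluder, kernel | known | no violations |
| Pandit et al. | regression oracle | set by the oracle | order of the regret |
| Gur et al. | self-similar Hölder | unknown | no constraint |
| **This paper** | Hölder | unknown | optimal, below the regret |

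**2) Nonparametric contextual bandits:** Rigollet & Zeevi (2010) and Perchet & Rigollet (2013) find minimax rates for known smoothness. Gur et al. (2022) show that adaptation can fail under a margin condition, and restore it by assuming self-similarity. Their obstruction is the cost of exploration. Ours remains when exploration is free, and we do not assume self-similarity.

**3) Adaptive confidence bands:** Honest bands cannot adapt to smoothness (Low, 1997; Genovese & Wasserman, 2008). The work closest to our Lemma 1 is Cai et al. (2014). Over a limited range of smoothness, their bands have excess mass that is small relative to the width. Lemma 1 gives the rate of the absolute excess mass for every $s>0$.

**4) Borrowed tools:** The testing rate and the mixture method behind our lower bound are due to Ingster (1993). Even moments are estimated in Lepski et al. (1999), and Carpentier (2013) tests smoothness through moments of wavelet coefficients. We select a resolution in the manner of Lepski, use bases in the style of Alpert (1993), and schedule exploration in epochs as in Langford & Zhang (2007). Our dose update is a cautious version of the step of Robbins & Monro (1951).

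## 3 SYSTEM MODEL AND PROBLEM FORMULATION

The contexts $X_t$ are i.i.d. from a known atomless distribution $\mu$ on $[0,1]^d$. After seeing $X_t$, the learner chooses a dose $u_t\in[0,1]$. It then observes a harm $Y_t\in[0,1]$ and a reward $Z_t\in[0,1]$. Their conditional law depends only on $(X_t,u_t)$, and their means are $p(X_t,u_t)$ and $q(X_t,u_t)$. Inner products and the norms $\|\cdot\|_1,\|\cdot\|_2$ refer to $\mu$.

**1) Definition of the best arm:** Fix a threshold $\theta\in(0,1)$. The largest safe dose is $\tau(x)=\max\{u:p(x,u)\le\theta\}$. The best dose $u^*(x)$ maximizes $q(x,\cdot)$ on $[0,\tau(x)]$. The *benefit regret* and the *harm* are

$$B_T=\mathbb E\sum_{t=1}^T\big(q(X_t,u^*(X_t))-q(X_t,u_t)\big)_+,\qquad H_T=\mathbb E\sum_{t=1}^T\big(p(X_t,u_t)-\theta\big)_+ .$$

Neither quantity allows cancellation between patients.

**2) Nonparametric models for harm and benefit:** For $s>0$ and $L\ge2$, the class $\mathcal M(s,L)$ consists of the instances that satisfy the following assumptions.

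A1: For each $u$, on every cube of side $a$ in $[0,1]^d$, each of $p(\cdot,u)$ and $q(\cdot,u)$ is uniformly within $La^s$ of a polynomial of degree at most $s$.

A2: For each $x$, both $p(x,\cdot)$ and $q(x,\cdot)$ are analytic and bounded by $L$ on the complex $1/L$-neighborhood of $[0,1]$.

A3: $1/L\le\partial_up\le L$ and $p(x,1/L)\le\theta$.

A4: $\partial_uq(x,u)=\kappa(x,u)(f(x)-u)$, where $1/L\le\kappa\le L$ and $|f|\le L$.

The peak $f(x)$ may lie outside the dose range, and $u^*(x)$ is its projection onto $[0,\tau(x)]$. The main example is the model of MBHC with nonparametric coefficients:

$$p=g\big(b_0(x)+b_1(x)u\big),\qquad q=h\big(c_0(x)+c_1(x)u+c_2(x)u^2\big).$$

Suppose the coefficients are $s$-Hölder, and $b_1$, $-c_2$ and $\theta-p(\cdot,0)$ are bounded below by positive constants. Suppose also that $g$ and $h$ are analytic with positive derivatives, as for the identity, logit and probit links. Then A1–A4 hold for some $L$, with $f=-c_1/(2c_2)$.

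**Remark 3.1.** *MBHC measures the regret $R_T$ for the objective $q-\lambda(p-\theta)_+$. A3 and A4 give $q(x,u)-q(x,u^*)\le L^3(p(x,u)-\theta)_+$. Hence, for $\lambda\ge2L^3$, the dose $u^*$ maximizes that objective and*

$$B_T+\tfrac{\lambda}{2}H_T\le\mathbb ER_T\le B_T+\lambda H_T.\tag{1}$$

We write

$$\alpha=\frac{s}{2s+d},\qquad\gamma=\frac{2s}{4s+d},\qquad\beta=\frac sd,$$

so that $\alpha<\gamma<1/2$. The symbols $\lesssim$ and $\tilde{\mathcal O}$ hide a constant depending on $(s,L,d)$ and a power of $\log T$. In our upper bounds that power depends only on $d$.

## 4 POLICY DESIGN AND MAIN RESULTS

Let $T\ge4$, $\Lambda=\lceil\log T\rceil$ and $N=\Lambda^2$. Let $\mathcal Z$ be the $N+1$ Chebyshev extreme points of $[0,1]$, with Lagrange polynomials $\mathcal L_z$. Put $\varphi(y)=\min\{y/\Lambda,\Lambda y\}$.

The policy maintains a dose cap $\bar u_i(x)$, which it respects even when exploring. It calls a regression routine Env, defined below, that is designed to err upward.

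---

**Algorithm 1:** $\epsilon_t$-greedy with an adaptive dose cap

**input:** $T,\theta,\mu$. Set $\bar u_1\equiv1/\Lambda$.

**for** epochs $i=1,2,\dots$, until round $T$, with $n_i=4^{\lceil i/\Lambda^3\rceil}$, **do**

1. For each $z\in\mathcal Z$, give dose $z\bar u_i(X_t)$ for $\sqrt{n_i}$ rounds. Apply Env to the rewards to obtain $\hat q_{i,z}$.
2. Put $\hat q_i(x,u)=\sum_z\hat q_{i,z}(x)\mathcal L_z(u/\bar u_i(x))$. Let $\pi_i(x)$ be its smallest maximizer on $[0,\bar u_i(x)]$.
3. Give dose $\pi_i(X_t)$ for $n_i$ rounds. Apply Env to the harms to obtain $\bar r_i$.
4. Let $\bar u_{i+1}$ be $\pi_i+\varphi(\theta-\bar r_i)$, clipped to $[1/\Lambda,1]$.

---

The fraction of exploration rounds is $\epsilon_t=\tilde{\mathcal O}(t^{-1/2})$.

**The routine Env.** Its input is $n\le T$ independent pairs $(X,Y)$ collected under a fixed dosing rule $\pi$. Its target is $r(x)=\mathbb E[Y\mid X=x]$. Let $V$ be the span of the functions $x^a\mathcal L_z(\pi(x))$ for $a\in\{0,\dots,\Lambda\}^d$ and $z\in\mathcal Z$. Then $\dim V\le D_0:=(\Lambda+1)^d(N+1)$. Set

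$$m_j=2^{jd},\quad\Delta_j=\sqrt{m_j/n},\quad J=\min\{j:m_j\ge n^2\},$$
$$D=2^{d+1}(J+1)D_0,\quad A=100\Lambda^2\sqrt D .$$

*Bases.* Start from $\mathcal D_0=\{[0,1]^d\}$. To form $\mathcal D_j$, cut each cell of $\mathcal D_{j-1}$ along the dyadic cubes of side $2^{-j}$. Then split each piece $Q$ into $\max\{1,\lceil m_j\mu(Q)\rceil\}$ parts of equal mass. Every cell has mass at most $1/m_j$ and has at most $2^{d+1}$ children. By induction, $|\mathcal D_j|\le(j+1)m_j$.

Let $V_j\subset L_2(\mu)$ consist of the functions that agree on each cell of $\mathcal D_j$ with some element of $V$. Choose orthonormal bases $\mathcal V_j$ of $V_j$ and $\mathcal W_j$ of $V_{j+1}\ominus V_j$, with each element supported on one cell of $\mathcal D_j$. For $\psi$ in either basis put $a_\psi=\sqrt{m_j}\langle r,\psi\rangle$, and define

$$M_{j,k}=\frac1{m_j}\sum_{\psi\in\mathcal W_j}a_\psi^{2k},\qquad1\le k\le\Lambda .$$

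*Estimates.* Form $G=2\Lambda^2+1$ disjoint groups, each made of $2\Lambda$ blocks of $\lfloor n/(2\Lambda G)\rfloor$ observations. If the blocks are empty, return $\bar r\equiv1$. Within a group, let $a_\psi^{(b)}$ be the average of $\sqrt{m_j}Y\psi(X)$ over block $b$. Taking medians over the groups, set

$$\hat a_\psi=\operatorname{med}a^{(1)}_\psi,\qquad\hat M_{j,k}=\operatorname{med}\frac1{m_j}\sum_{\psi\in\mathcal W_j}\prod_{b=1}^{2k}a_\psi^{(b)} .$$

*Selection.* For $1\le\ell\le J$, define $\beta_\ell$ by $m_\ell^{-\beta_\ell}=\Delta_\ell$. This is the value of $s/d$ for which resolution $\ell$ would be optimal. Accept $\ell$ if, for all $\ell\le j<J$ and $1\le k\le\Lambda$,

$$\hat M_{j,k}\le(Am_j^{-\beta_\ell})^{2k}+\sigma_{j,k},\qquad\sigma_{j,k}:=(A\Delta_j)^{2k}m_j^{-1/2}.\tag{2}$$

Level $J$ is always accepted. For the smallest accepted $\ell$, return as $\bar r$ the function

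$$m_\ell^{-1/2}\sum_{\psi\in\mathcal V_\ell}\hat a_\psi\psi+2A\Delta_\ell w_\ell,\qquad w_\ell:=m_\ell^{-1/2}\sum_{\psi\in\mathcal V_\ell}|\psi|+\sum_{j=\ell}^{J-1}m_j^{-1/2}\sum_{\psi\in\mathcal W_j}|\psi|,\tag{3}$$

clipped to $[0,1]$.

**Lemma 1.** *Suppose that on every cell of $\mathcal D_j$, for $j\le J$, the function $r$ is uniformly within $\Lambda m_j^{-\beta}$ of an element of $V$. Then*

$$\mathbb E\|\bar r-r\|_2^2\lesssim n^{-2\alpha},\qquad\mathbb E\|(r-\bar r)_+\|_1\lesssim n^{-\gamma}.$$

**Theorem 1.** *For every $s>0$ and $L\ge2$, Algorithm 1 satisfies, uniformly over $\mathcal M(s,L)$,*

$$B_T=\tilde{\mathcal O}\big(T^{\frac{s+d}{2s+d}}\big),\qquad H_T=\tilde{\mathcal O}\big(T^{\frac{2s+d}{4s+d}}\big).$$

*A variant that is given $s$ has the same bound on $B_T$ and has $H_T=\mathcal O(T^{-1}\log T)$.*

*Sketch of proof.* The excess harm at the new cap is at most the amount by which $\bar r_i$ underestimates its target. Lemma 1 bounds this by $n_i^{-\gamma}$. Benefit is lost linearly in the error of the cap, which is learned from $n_i$ observations. It is lost quadratically in the error of $\hat q_i$, which is learned from $\sqrt{n_i}$ observations. Both losses have order $n_i^{-\alpha}$ for every $s$, so one exploration schedule serves all smoothness levels. Appendices A and B give the details.

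For the lower bounds let $\vartheta=\min\{\theta,1-\theta\}$. Let $I_0$ be the instance with independent Bernoulli outcomes and means $p=\theta+\vartheta(u-\frac12)$ and $q=u-u^2/2$. It does not depend on the context.

**Theorem 2.** *Let $\mu$ be uniform, $s>0$ and $L\ge\max\{4,1/\vartheta\}$. There is $c=c(s,d,\theta)\in(0,1)$ such that every policy satisfies the following.*

*(a) $\sup_{\mathcal M(s,L)}(B_T+H_T)\ge cT^{1-\alpha}$.*

*(b) If $0<\varepsilon\le cT^{-\alpha}$ and $B_T(I_0)\le cT\varepsilon$, then*

$$\sup_{\mathcal M(s,L)}H_T\ge c\min\big\{T\varepsilon,\ \varepsilon^{-1-d/(2s)}\big\}.$$

The hard instances are varying coefficient models with identity links, in which only $b_0$ is unknown.

Call a family of policies, indexed by $T$, *adaptive* if $\sup_{\mathcal M(s,L)}B_T=\tilde{\mathcal O}(T^{(s+d)/(2s+d)})$ for every $s>0$.

**Corollary 1.** *Under the conditions of Theorem 2:*

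1. *The least worst-case harm of an adaptive policy on $\mathcal M(s,L)$ is $\tilde\Theta(T^{(2s+d)/(4s+d)})$. Algorithm 1 attains it for all $s$ at once.*
2. *A policy with benefit regret $\tilde{\mathcal O}(T^{(s'+d)/(2s'+d)})$ on $\mathcal M(s',L)$ for a single $s'>s$ has worst-case harm $\Omega(\sqrt T)$ on $\mathcal M(s,L)$.*
3. *For $2L^3\le\lambda\le T$, the minimax value of $\mathbb ER_T$ on $\mathcal M(s,L)$ is $\tilde\Theta(T^{1-\alpha})$. Among adaptive policies it is $\tilde\Theta(T^{1-\alpha}+\lambda T^{1-\gamma})$.*

*Proof.* The instance $I_0$ lies in every class $\mathcal M(s',L)$. Taking $s'>2s$ shows that an adaptive policy has $B_T(I_0)=o(T^{1-\gamma})$. Theorem 2(b) with $\varepsilon=cT^{-\gamma}$ then gives harm $\Omega(T^{1-\gamma})$, which Theorem 1 matches. For the second claim take $\varepsilon=cT^{-\alpha}$. The third follows from the first, (1), Theorem 1 and Theorem 2(a). ∎

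For the objective of MBHC, adaptation is therefore free, up to logarithms, until the penalty reaches $T^{\gamma-\alpha}=T^{sd/((2s+d)(4s+d))}$. Beyond that point its cost grows linearly in $\lambda$.

## 5 CONCLUSION

In the dose model studied here, unknown smoothness costs only logarithmic factors in benefit. Its cost appears as harm, which rises from a vanishing amount to $T$ times the nonparametric testing rate. A single $\epsilon_t$-greedy policy attains both optimal exponents.

The results concern rates. The logarithmic factors are large, and we have not run experiments or addressed computation. The proofs use continuous doses, a known context distribution and the curvature condition A4. We leave open the optimal harm for a fixed dose grid, for an unknown context distribution, and for benefit curves with a plateau.

## APPENDIX

In Appendices A and B we assume that $T$ exceeds a constant depending on $(s,L,d)$, since the bounds are otherwise trivial. In particular, $\Lambda\ge\max\{L,s\}$.

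### A PROOF OF LEMMA 1

If the blocks are empty, then $n\lesssim1$ and the claim is immediate. Clipping increases neither error, so we work with (3).

Each basis at level $j\le J$ has at most $Dm_j$ elements, and at most $D$ of them are nonzero at any point. Each element has $\|\psi\|_1\le m_j^{-1/2}$. Cauchy–Schwarz gives $\|w_\ell\|_2\le(J+1)D$. Let $P_j$ be the orthogonal projection onto $V_j$. The hypothesis implies

$$\|r-P_jr\|_2\le\Lambda m_j^{-\beta},\qquad|a_\psi|\le\Lambda m_j^{-\beta}\quad(\psi\in\mathcal W_j).\tag{4}$$

**Step 1: Concentration.** Fix $j$, $k$ and a group. Write $a^{(b)}_\psi=a_\psi+\xi^{(b)}_\psi$ for $\psi\in\mathcal W_j$. The vectors $\xi^{(b)}$ are independent and centered. Each block has at least $n/(12\Lambda^3)$ observations. Since $|Y|\le1$ and the basis is orthonormal, their common covariance satisfies $\Sigma\preceq vI$, where $v=12\Lambda^3\Delta_j^2$.

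The error of this group's estimate of $M_{j,k}$ is

$$\frac1{m_j}\sum_{\emptyset\ne S\subseteq\{1,\dots,2k\}}\ \sum_\psi a_\psi^{2k-|S|}\prod_{b\in S}\xi_\psi^{(b)}.$$

The terms for different $S$ are centered and uncorrelated. The vector $(\prod_{b\in S}\xi^{(b)}_\psi)_\psi$ has as its covariance a principal submatrix of $\Sigma^{\otimes|S|}$, so that covariance has norm at most $v^{|S|}$. The variance of the error is therefore at most

$$m_j^{-2}\sum_\psi\big[(a_\psi^2+v)^{2k}-a_\psi^{4k}\big].$$

If $a_\psi^2\ge200kv$, the bracket is at most $(e^{0.01}-1)a_\psi^{4k}\le a_\psi^{4k}/64$. Otherwise it is at most $(201kv)^{2k}$. So the variance is at most $M_{j,k}^2/64+(201kv)^{2k}D/m_j$.

By Chebyshev's inequality and the choice of $A$, the error is at most $M_{j,k}/4+\sigma_{j,k}$ in absolute value with probability at least $3/4$. Likewise, for $\psi\in\mathcal V_j$, we have $|a^{(1)}_\psi-a_\psi|\le2\sqrt v\le A\Delta_j$ with probability at least $3/4$.

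By Hoeffding's inequality, a median violates its bound with probability at most $e^{-G/8}$. There are polynomially many medians in $T$. Hence, with probability at least $1-T^{-2}$, all of the following hold:

$$|\hat M_{j,k}-M_{j,k}|\le M_{j,k}/4+\sigma_{j,k},\qquad|\hat a_\psi-a_\psi|\le A\Delta_j\quad(\psi\in\mathcal V_j).\tag{5}$$

The complementary event contributes at most $T^{-2}$ to either risk of the clipped output. Assume (5) from now on.

**Step 2: The selected level.** Let $\ell^*$ be the first level with $m_{\ell^*}\ge n^{1/(1+2\beta)}$. Then $1\le\ell^*\le J$ and $\beta_{\ell^*}\le\beta$, and

$$m_{\ell^*}^{-\beta}\le\Delta_{\ell^*}\le2^{d/2}n^{-\alpha}.$$

By (4), $M_{j,k}\le D(\Lambda m_j^{-\beta})^{2k}$. Together with (5), this shows that $\ell^*$ is accepted. The selected level therefore satisfies $\ell\le\ell^*$.

Write $\Delta=\Delta_\ell$. For $\ell\le j<J$ and $\varrho=m_j/m_\ell$, (2) and (5) give

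$$M_{j,k}\le3(A\Delta)^{2k}\big(\varrho^{-2k\beta_\ell}+\varrho^km_j^{-1/2}\big).\tag{6}$$

If $m_\ell\le n$, then $\beta_\ell\ge0$, and so

$$M_{j,1}\le3A^2\big(\Delta^2+\sqrt{m_j}/n\big).\tag{7}$$

**Step 3: Squared error.** By orthogonality,

$$\|r-P_\ell r\|_2^2=\sum_{\ell\le j<\ell^*}M_{j,1}+\|r-P_{\ell^*}r\|_2^2 .$$

If the sum is nonempty, then $m_\ell<n$, and (7) bounds each of its terms by $6A^2\Delta_{\ell^*}^2$. With (4), the total is $\lesssim n^{-2\alpha}$. By (5), the function (3) differs from $P_\ell r$ by at most $3A\Delta w_\ell$ pointwise. This proves the first claim.

**Step 4: Excess mass.** Put $\nu=n^{1/(1+4\beta)}$ and $\rho=n^{-\gamma}$. Then $\rho=\sqrt{\nu/n}=\nu^{-2\beta}$. Expand

$$r=P_\ell r+\sum_{j=\ell}^{J-1}m_j^{-1/2}\sum_{\psi\in\mathcal W_j}a_\psi\psi+(r-P_Jr).$$

By (5), the first part of the margin $2A\Delta w_\ell$ covers the error in estimating $P_\ell r$. Comparing the remaining terms one at a time gives

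$$\|(r-\bar r)_+\|_1\le\Lambda m_J^{-\beta}+\sum_{j=\ell}^{J-1}E_j,\qquad E_j:=\frac1{m_j}\sum_{\psi\in\mathcal W_j}(|a_\psi|-2A\Delta)_+ .\tag{8}$$

Since $m_J^{-\beta}\le\rho$, it remains to show that $E_j\lesssim\rho$. There are four cases.

*(i) $m_j^{-\beta}\le\Delta$.* Then $E_j=0$ by (4).

*(ii) $m_j\ge\nu^2$.* Then $E_j\le D\Lambda\rho$ by (4).

*(iii) $m_j<\nu^2$ and $m_\ell\le\nu$.* By Cauchy–Schwarz and (7), $E_j\le\sqrt{DM_{j,1}}\le\sqrt{6D}\,A\rho$.

*(iv) $\nu<m_\ell\le m_j<\nu^2$ and $m_j^{-\beta}>\Delta$.* Here $\varrho<\nu$, $\Delta<1$ and $\beta_\ell>0$. Let $k$ be the largest element of $\{1,\dots,\Lambda\}$ with $\varrho^{2k-1}\le\nu$. By (6),

$$E_j\le\frac{M_{j,k}}{(2A\Delta)^{2k-1}}\le6A\,4^{-k}\big(\Delta\varrho^{-2k\beta_\ell}+n^{-1/2}\varrho^{k-1/2}\big).$$

The second term in parentheses is at most $\sqrt{\nu/n}=\rho$. If $k=\Lambda$, the first term is at most one and $4^{-k}\le1/T\le\rho$.

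If $k<\Lambda$, then $\varrho^{2k+1}>\nu$. Put $x=\log m_\ell$ and $y=\log\varrho$. The inequality $m_j^{-\beta}>\Delta$ says that $\beta_\ell x>\beta(x+y)$. Therefore

$$-\log\big(\Delta\varrho^{-2k\beta_\ell}\big)=\beta_\ell(x+2ky)\ge\beta\,\frac{(x+y)(x+2ky)}{x}\ge\beta\big(x+(2k+1)y\big)\ge2\beta\log\nu .$$

So the first term is at most $\rho$. For either value of $k$ we obtain $E_j\le12A\rho$. ∎

### B PROOF OF THEOREM 1

The number of epochs started is $\lesssim1$. Epoch $i$ has at most $(N+2)n_i$ rounds, and $n_i\le4T$. For the analysis, complete the exploration of the last epoch. Conditional on the past, each call to Env uses a fresh i.i.d. sample under a fixed rule. We often suppress the argument $x$.

**Step 1: Lemma 1 applies.** We use two facts about Chebyshev interpolation (Trefethen, 2013, Theorems 8.2 and 15.2). First, a function as in A2 is uniformly within $Ce^{-cN}$ of its interpolant of degree $N$, where $C,c>0$ depend only on $L$. Second, $\sum_z|\mathcal L_z|\le1+\log(N+1)$.

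Markov's inequality states that $\|P'\|_\infty\le2(\deg P)^2\|P\|_\infty$ for polynomials on $[0,1]$. It gives $\|\mathcal L_z'\|_\infty\lesssim1$. Applied to differences of successive interpolants, it also gives geometric convergence of their derivatives. Thus the interpolation errors in value and in derivative are at most $\eta=C'e^{-c'\Lambda^2}$, which decays faster than every power of $T$.

For any rule $\pi$, the function $p(x,\pi(x))$ is within $\eta$ of $\sum_zp(x,z)\mathcal L_z(\pi(x))$. On a cell of $\mathcal D_j$, replace each $p(\cdot,z)$ by its polynomial from A1. The result belongs to $V$, and the total error is at most

$$\eta+L(1+\log(N+1))m_j^{-\beta}\le\Lambda m_j^{-\beta}\qquad(j\le J).$$

The same argument applies to $q$.

**Step 2: Harm.** Let $r_i=p(\pi_i)$. By A3, the inequality $u\le\pi_i+\varphi(y)$ implies $p(u)\le r_i+y$ for $u\in[0,1]$. Either $\bar u_{i+1}=1/\Lambda$, which is safe, or $\bar u_{i+1}\le\pi_i+\varphi(\theta-\bar r_i)$. In both cases

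$$(p(\bar u_{i+1})-\theta)_+\le(r_i-\bar r_i)_+ .\tag{9}$$

The first cap is safe, and $n_{i-1}\ge n_i/4$. Lemma 1 now gives

$$\mathbb E\|(p(\bar u_i)-\theta)_+\|_1\lesssim n_i^{-\gamma}.\tag{10}$$

No dose exceeds the current cap, so $H_T\lesssim\sum_in_i^{1-\gamma}\lesssim T^{1-\gamma}$.

**Step 3: The greedy dose.** Let $e_i=\sup_{u\le\bar u_i}|\partial_u\hat q_i-\partial_uq|$. Since $\bar u_i\ge1/\Lambda$, interpolation of $z\mapsto q(z\bar u_i)$ gives

$$e_i\le\Lambda\Big(\eta+\sum_z\|\mathcal L_z'\|_\infty\,|\hat q_{i,z}-q(z\bar u_i)|\Big).$$

Lemma 1 with sample size $\sqrt{n_i}$ yields $\mathbb E\|e_i\|_2^2\lesssim n_i^{-\alpha}$.

Let $\tilde u$ maximize $q$ on $[0,\bar u_i]$. By A4 and the inequality $\hat q_i(\pi_i)\ge\hat q_i(\tilde u)$,

$$\frac{|\tilde u-\pi_i|^2}{2L}\le q(\tilde u)-q(\pi_i)\le e_i|\tilde u-\pi_i| .$$

Hence $q(u)-q(\pi_i)\le2Le_i^2$ for every $u\le\bar u_i$.

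Define the underdosing potential

$$\Phi(u)=\int_{\min\{u,u^*\}}^{u^*}(f-y)\,dy .$$

On $[0,1]$ it is convex, nonincreasing, $L$-Lipschitz and at most $L$. It vanishes for $u\ge u^*$. For $u\le u'\le u^*$, A4 shows that $\Phi(u)-\Phi(u')$ and $q(u')-q(u)$ agree within a factor $L$. Comparing $\pi_i$ with $\min\{u^*,\bar u_i\}$ therefore gives

$$(q(u^*)-q(\pi_i))_+\le L\Phi(\bar u_i)+2Le_i^2,\qquad\Phi(\pi_i)\le\Phi(\bar u_i)+2L^2e_i^2 .\tag{11}$$

**Step 4: Progress of the cap.** Put $\Gamma_i=|\bar r_i-r_i|+(r_i-\theta)_+$. Lemma 1 and (10) give $\mathbb E\|\Gamma_i\|_1\lesssim n_i^{-\alpha}$. Since $u^*$ is safe, A3 implies

$$\theta-\bar r_i\ge(\theta-r_i)_+-\Gamma_i\ge(u^*-\pi_i)_+/\Lambda-\Gamma_i .$$

The function $\varphi$ is increasing and $\Lambda$-Lipschitz. Hence

$$\bar u_{i+1}\ge\pi_i+\Lambda^{-2}(u^*-\pi_i)_+-\Lambda\Gamma_i .$$

Clipping does not affect this bound, because its right side is at most one. The properties of $\Phi$ then give

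$$\Phi(\bar u_{i+1})\le(1-\Lambda^{-2})\Phi(\pi_i)+\Lambda^2\Gamma_i .$$

Let $F_i=\mathbb E\|\Phi(\bar u_i)\|_1$. Using (11), we obtain

$$F_{i+1}\le(1-\Lambda^{-2})F_i+\tilde{\mathcal O}(n_i^{-\alpha}).$$

If $i\le\Lambda^3$, then $n_i=4$ and $F_i\le L\lesssim n_i^{-\alpha}$. Otherwise, iterate over the preceding $\Lambda^3$ epochs, whose sizes are all at least $n_i/4$. This gives $F_i\le Le^{-\Lambda}+\tilde{\mathcal O}(n_i^{-\alpha})\lesssim n_i^{-\alpha}$.

By (11), the greedy rounds of epoch $i$ contribute $\lesssim n_i^{1-\alpha}$ to $B_T$. The exploration rounds contribute at most $(N+1)\sqrt{n_i}\lesssim n_i^{1-\alpha}$. Summing over the epochs proves $B_T\lesssim T^{1-\alpha}$.

**Step 5: Known smoothness.** In Env, take $\ell=\ell^*$ and increase $J$ until $m_J^{-\beta}\le T^{-2}$. Then $m_J$ is still polynomial in $T$, so (5) and Step 1 above remain valid. The squared error bound follows directly from (4) and (5), and the proof for $B_T$ is unchanged.

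Every level in (8) now falls under case (i). Hence $\mathbb E\|(r-\bar r)_+\|_1\le(\Lambda+1)T^{-2}$. This also holds when Env returns $\bar r\equiv1$. By (9), $H_T\le(\Lambda+1)/T$. ∎

### C PROOF OF THEOREM 2

**Instances.** For a function $\delta$ with $|\delta|\le1/4$, modify $I_0$ by setting

$$p(x,u)=\theta+\vartheta\big(u-\tfrac12+\delta(x)\big).$$

Then $u^*=\tau=\frac12-\delta$. Dose $u$ causes excess harm $\vartheta(u-\tau)_+$ and loses at least $(\tau-u)_+/4$ in benefit. Assumptions A2–A4 hold.

Fix a smooth function $\phi$ with values in $[0,1]$, supported in $(0,1)^d$ and equal to one on $[\frac14,\frac34]^d$. Let $K=\lfloor(c_*/\varepsilon)^{1/s}\rfloor$. Divide $[0,1]^d$ into $m=K^d$ cubes $Q$, each with a rescaled copy $\phi_Q$ of $\phi$. Call the image of $[\frac14,\frac34]^d$ the *core* of $Q$. The cores have total volume $2^{-d}$. For $\omega\in\{-1,0,1\}^m$, set

$$\delta_\omega=\varepsilon\sum_Q\omega_Q\phi_Q .$$

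For a small constant $c_*=c_*(s,d)$, A1 holds. To see this, approximate $\delta_\omega$ by zero on cubes of side at least $1/K$, and by its Taylor polynomial of degree $\lfloor s\rfloor$ on smaller cubes.

If $\varepsilon\le cT^{-\alpha}$ and $c$ is small, then $\varepsilon\le1/4$, the number $m$ is at least a constant times $\varepsilon^{-d/s}$, and

$$\zeta:=4T\varepsilon^2/m\le1/20 .$$

**Reduction to i.i.d. data.** Let $S_t\in\{-\frac12,\frac12\}$ have conditional mean $\delta(X_t)$ given $X_t$. A Bernoulli draw with mean $\theta+\vartheta(u_t-\frac12+S_t)\in[0,1]$ has the required law of $Y_t$. The law of the reward does not involve $\delta$. So any policy can be simulated, without knowing $\delta$, from the i.i.d. pairs $(X_t,S_t)$ and independent randomness. The dose $u_t$ is then a randomized function of $X_t$ and the first $t-1$ pairs. Let $\mathbb P_\omega$ denote the law of those pairs.

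**Part (a).** Draw $\omega$ uniformly from $\{-1,1\}^m$. Flipping one coordinate changes $\mathbb P_\omega$ by at most $22T\varepsilon^2/m<1/2$ in Kullback–Leibler divergence. By Pinsker's inequality, the change in total variation is at most $1/2$. On the corresponding core, the two values of $\tau$ differ by $2\varepsilon$. The average of $|u_t-\tau|$ there is thus at least $\varepsilon/2$. It follows that the prior mean of $B_T+H_T$ is at least

$$\min\{\vartheta,\tfrac14\}\,2^{-d-1}T\varepsilon .$$

Take $\varepsilon$ to be a small constant times $T^{-\alpha}$.

**Part (b).** Let $\xi=\min\{1,(\zeta\sqrt{20m})^{-1}\}$. Draw the coordinates of $\omega$ independently, equal to $1$ or $-1$ with probability $\xi/2$ each, and to $0$ otherwise. Let $\mathbb P^Q$ be the mixture of the laws $\mathbb P_\omega$ conditional on $\omega_Q=1$.

The likelihood ratio of one pair against $\delta=0$ is $1+4S\delta_\omega(X)$. For independent $\omega,\omega'$ from the conditional prior,

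$$1+\chi^2(\mathbb P^Q,\mathbb P_0)=\mathbb E\big(1+4\langle\delta_\omega,\delta_{\omega'}\rangle\big)^{t-1}\le e^{\zeta}\big(1+\xi^2(\cosh\zeta-1)\big)^m\le e^{\zeta+m\xi^2\zeta^2}\le e^{1/10}.$$

The total variation distance between $\mathbb P^Q$ and $\mathbb P_0$ is therefore below $1/4$.

Call a dose *low* if it is less than $\frac12-\frac\varepsilon2$. Under $I_0$, a low dose loses at least $\varepsilon/8$ in benefit. So the expected number of low doses under $I_0$ is at most $8B_T(I_0)/\varepsilon\le8cT$.

Now condition on $X_t=x$, where $x$ lies in the core of $Q$. With probability $\xi/2$ we have $\omega_Q=1$, and then any dose that is not low causes excess harm at least $\vartheta\varepsilon/2$. Given $\omega_Q=1$, such a dose is chosen with probability at least $\frac34-\mathbb P_0(u_t\text{ is low}\mid X_t=x)$. Integrate over the cores and sum over $t$. For $c\le2^{-d-5}$, the prior mean of $H_T$ is at least

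$$\frac{\xi\vartheta\varepsilon}{4}\Big(\frac34\,2^{-d}T-8cT\Big)\ge2^{-d-3}\vartheta\,T\xi\varepsilon .$$

Finally,

$$T\xi\varepsilon=\min\Big\{T\varepsilon,\ \frac{\sqrt m}{4\sqrt{20}\,\varepsilon}\Big\},$$

and $\sqrt m$ is at least a constant times $\varepsilon^{-d/(2s)}$. Decreasing $c$ if necessary completes the proof. ∎
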